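# Stochastic Gradient Descent on Nonconvex Functions with Growing Hölder Constants: Sharp Conditions for Ruling Out Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

When a nonconvex objective has a locally Hölder gradient and locally bounded noise, the bounded runs of Stochastic Gradient Descent (SGD) approach stationarity, but other runs may diverge. Patel and Zhang (2021) asked for general conditions that exclude divergence. Existing answers in their setting require a global Hölder constant, or limit the product of the local Hölder constant and the noise to roughly linear growth. In this work, we determine how fast these two quantities may grow. We give an integral test that excludes divergence for all Robbins–Monro learning rates, and a much weaker test for a given sequence of matrix-valued learning rates. Under mild regularity conditions, we prove matching converses.

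For example, suppose the local Lipschitz constant of the gradient is $O(F^q)$. If the stochastic gradients have bounded second moments, then Robbins–Monro rates $k^{-a}$ give a convergent objective and a vanishing gradient with probability one when $a>q/(q+1)$, and can fail when $a<q/(q+1)$. If the second moments are at most $AF$, then the rates $\gamma/k$ succeed when $\gamma Aq<1$ and can fail when $\gamma Aq>1$. We also find a sharp exponent for noncoercive objectives of polynomial growth.

## 1 Introduction

We study SGD for the problem
$$\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\mathbb E[f(\theta,X)].$$
We write $\dot F$ and $\dot f$ for gradients in $\theta$, $\|\cdot\|$ for the Euclidean norm, and a prime for the transpose of a vector. An exponent $\alpha\in(0,1]$ is fixed throughout. Our question is when SGD, with an arbitrary starting point and learning rates chosen in advance, avoids divergence with probability one. The closest works are the following.

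1. Patel and Zhang (2021, Theorem 2) consider a lower bounded $F$ with a locally $\alpha$-Hölder gradient and locally bounded second moments. Their theorem allows the iterates to diverge and says nothing about that event. Their Theorem 3 controls the objective on every run, but it needs a global Hölder constant and the expected smoothness noise model. They leave the exclusion of divergence under local assumptions as their main open problem.

2. Patel, Zhang and Tian (2022) need only moments of order $1+\alpha$. They prove that the objective stays finite under a pointwise condition, which requires the product of a local Hölder constant and this moment to be $O(1+F+\|\dot F\|^2)$.

3. Louzi (2024) proves convergence of the objective and the gradient for biased SGD with a globally Hölder gradient and second moments of order $1+F$. He also questions the argument for convergence of the iterates in the line of work above. Wu (2026) obtains almost sure stationarity for noise that grows with the distance from the starting point.

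4. De Sa et al. (2022) let the curvature grow with the value of a potential function, and Li et al. (2023) let it grow with the gradient. Their guarantees for SGD hold with high probability, for learning rates tuned to the problem and the starting point.

5. Patel and Berahas (2024) show that, if the local Lipschitz constant is unrestricted, even noise-free gradient descent with diminishing steps can drive the objective to infinity.

### Contributions

We locate the boundary between these positive and negative results. Let $L(t)$ bound the Hölder constant, and $\sigma(t)$ the size of the stochastic gradient, on $\{F\le t\}$. Every coercive problem in the setting of Patel and Zhang's Theorem 2 has such bounds, as does every problem in the setting of their Theorem 3.

1. For arbitrary $L$ and $\sigma$, the objective has a limit, possibly infinite. The limit is finite with probability one if $\int^\infty dt/(L\sigma^{1+\alpha})=\infty$. See Theorem 1.

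2. Our main result excludes divergence when this integral is finite, by comparing its tail with the tail of the learning rates. For a sublinear power $\sigma^2$ and rates close enough to $1/k$, it allows $L$ to have any polynomial degree. For bounded $\sigma$ and rates $\gamma/k$, it allows any subexponential $L$. See Theorem 2.

3. For regular bounds and learning rates, we obtain necessary and sufficient conditions. For power laws, they give explicit critical exponents and a critical learning-rate constant. See Theorem 3 and Corollary 2.

4. When growth is measured by $\|\theta\|$, we obtain a sharp exponent with no condition on the sublevel sets. See Theorem 4.

To our knowledge, these tests and thresholds are new, even for scalar learning rates and $\alpha=1$.

### Organization

Section 2 specifies the algorithm. Section 3 proves that the objective has a limit, and Section 4 determines when that limit is finite. Section 5 treats growth in $\|\theta\|$. Section 6 discusses what remains open. Complete proofs are in the appendices.

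## 2 Stochastic Gradient Descent

Fix $\theta_0\in\mathbb R^p$, let $X_1,X_2,\dots$ be independent copies of $X$, and set
$$\theta_{k+1}=\theta_k-M_k\dot f(\theta_k,X_{k+1}).$$
The matrices $M_k$ are deterministic, and $\dot f$ is jointly measurable. Let $\mathcal F_k$ be generated by $X_1,\dots,X_k$, and write
$$F_k=F(\theta_k),\qquad \lambda_k=\lambda_{\max}(M_k),\qquad T_k=\sum_{j<k}\lambda_j,\qquad S_k=\sum_{j\ge k}\lambda_j^{1+\alpha}.$$

The first three properties are the Robbins–Monro conditions used by Patel and Zhang.

**Property 1.** Each $M_k$ is symmetric and positive definite.

**Property 2.** $S_0<\infty$.

**Property 3.** $\sum_k\lambda_{\min}(M_k)=\infty$.

The fourth holds automatically for scalar rates $M_k=\gamma_kI$. Our tests for divergence in Sections 3 and 4 do not use it.

**Property 4.** $\sup_k\lambda_{\max}(M_k)/\lambda_{\min}(M_k)<\infty$.

## 3 A Capture Theorem for the Objective Function

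We normalize the lower bound on the objective by adding a constant.

**Assumption 1.** $F$ is continuously differentiable and $F\ge1$.

**Assumption 2.** $\mathbb E[\dot f(\theta,X)]=\dot F(\theta)$ for every $\theta$.

The next assumption gives names to the growth rates without restricting them.

**Assumption 3.** There are continuous nondecreasing functions $L,\sigma:[1,\infty)\to(0,\infty)$, called *envelopes*, such that
$$\mathbb E\|\dot f(\theta,X)\|^{1+\alpha}\le\sigma(F(\theta))^{1+\alpha}\quad\text{for all }\theta,$$
and $\|\dot F(\theta)-\dot F(\varphi)\|\le L(t)\|\theta-\varphi\|^\alpha$ whenever $F\le t$ on the segment $[\theta,\varphi]$.

By Jensen's inequality, $\|\dot F\|\le\sigma(F)$. Define
$$\Psi(t)=\int_1^t\frac{dx}{L(x)\sigma(x)^{1+\alpha}},\qquad \mathcal D=\{F_k\to\infty\}.$$

**Theorem 1 (Capture).** Suppose Assumptions 1–3 and Properties 1–2 hold.

1. With probability one, $F_k$ has a limit in $[1,\infty]$.
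2. $\mathbb P[\mathcal D]\le(\Psi(F_0)+2S_0)/\Psi(\infty)$. In particular, $\mathbb P[\mathcal D]=0$ if $\Psi(\infty)=\infty$.
3. Almost surely on $\mathcal D^c$, Property 3 implies $\liminf_k\|\dot F(\theta_k)\|=0$, and Properties 3–4 imply $\dot F(\theta_k)\to0$.

*Proof.* The function $\Psi\circ F$ satisfies a descent inequality for steps of any length, with constants evaluated only at the starting point. This makes $\Psi(F_k)+2S_k$ a nonnegative supermartingale. See Appendix B.1. ∎

The condition $\Psi(\infty)=\infty$ is an analogue of Osgood's test for differential equations. Under global Hölder continuity and expected smoothness, one has $\|\dot F\|^2=O(F)$, so $L$ may be taken constant and $\sigma(t)^2=At$. The condition therefore holds in the setting of Patel and Zhang's Theorem 3. In the setting of their Theorem 2, we obtain the following.

**Corollary 1.** Suppose Assumptions 1–2 and Properties 1–4 hold, $\dot F$ is locally $\alpha$-Hölder, and $\mathbb E\|\dot f(\theta,X)\|^{1+\alpha}$ is locally bounded. Almost surely on $\{\sup_k\|\theta_k\|<\infty\}$, the values $F_k$ converge and $\dot F(\theta_k)\to0$. If $F$ is coercive, then Assumption 3 holds, $\mathcal D=\{\|\theta_k\|\to\infty\}$, and the iterates are almost surely bounded on $\mathcal D^c$.

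*Proof.* If $F$ is coercive, its sublevel sets are compact. The best Hölder constant and moment bound on $\{F\le t\}$ are then finite and nondecreasing in $t$. Any such function $h$ has the continuous nondecreasing majorant $1+\int_t^{t+1}h$, so Theorem 1 applies.

For general $F$, add $(\|\theta\|^2-R^2)_+^2$ to $f$. This makes the objective coercive and does not change runs that stay in the ball of radius $R$. Take the union over $R\in\mathbb N$. ∎

Thus, for coercive objectives, Patel and Zhang's open problem is to decide when $\mathbb P[\mathcal D]=0$.

**Remark.** Their Theorem 2 also asserts that $\|\theta_k\|$ converges on bounded runs, and that the gradient vanishes without Property 4. The arguments pass from finitely many jumps across each band $[R,R+\epsilon]$ to finitely many crossings of $R$, which does not follow. Appendix D shows that both assertions can fail. We therefore do not claim them, and our proofs do not rely on that theorem.

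## 4 Growing Hölder Constants and Critical Learning Rates

The test $\Psi(\infty)=\infty$ ignores the time SGD needs to reach a high level of the objective. By that time, the learning rates may be too small to climb any further. To measure this, let
$$U(t)=\int_1^t\frac{dx}{\sigma(x)^2}.$$
A step with rate $\lambda$ has length about $\lambda\sigma$, and the slope is at most $\sigma$. So $U(t)$ represents the total learning rate needed to reach level $t$.

**Assumption 4.** $U(\infty)=\infty$, and $L\sigma^{\alpha-1}$ is nondecreasing.

The first condition allows $\sigma(t)^2$ to grow like $t$, or like $t\log t$. The second is automatic when $\alpha=1$. In general it can be arranged by replacing $L(t)$ with $\sigma(t)^{1-\alpha}\max_{x\le t}L(x)\sigma(x)^{\alpha-1}$.

Define $\Lambda$ and $J$ on $[0,\infty)$ by
$$\Lambda(U(t))=\big(L(t)\sigma(t)^{\alpha-1}\big)^{1/\alpha},\qquad J(u)=\int_u^\infty\frac{dx}{\Lambda(x)^\alpha}.$$
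For $\alpha=1$, $\Lambda(u)$ is the Lipschitz constant at the level reachable with total learning rate $u$. A change of variables gives $J(U(t))=\Psi(\infty)-\Psi(t)$.

**Theorem 2.** Suppose Assumptions 1–4 and Properties 1–2 hold. If
$$\limsup_{k\to\infty}\frac{J(T_k+c)}{S_k}>2\qquad\text{for every }c>0,\tag{1}$$
then, from every starting point, $F_k$ converges to a finite limit with probability one. If Properties 3–4 also hold, then $\dot F(\theta_k)\to0$ with probability one.

*Proof.* We show that $U(F_k)\le T_k+O(1)$ almost surely. We then bound the conditional probability of divergence from such a level. By (1), the bound stays below one along a subsequence, and Lévy's zero–one law finishes the argument. See Appendix B.2. ∎

For the converses, we use scalar rates $\gamma_k$ satisfying Properties 1–3. We call such a sequence *stable* for $(L,\sigma)$ if $\mathbb P[\mathcal D]=0$ for every problem satisfying Assumptions 1–3 with these envelopes, in every dimension and from every starting point.

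We call the sequence *regular*, with constant $C_0$, if $S_k\le C_0\gamma_k^\alpha T_k$ for all large $k$. The rates $\gamma(k+1)^{-a}$ with $1/(1+\alpha)<a\le1$ are regular, with $C_0$ independent of $\gamma$.

**Theorem 3.** Suppose $(L,\sigma)$ satisfies Assumption 4 and $\sigma(t)^2/t$ is nonincreasing.

1. All sequences satisfying Properties 1–3 are stable if and only if $\Psi(\infty)=\infty$.
2. Let $\epsilon\in(0,1)$. A regular sequence is stable if
$$\liminf_k\gamma_k\Lambda((1+\epsilon)T_k)<\big(\epsilon/(2C_0)\big)^{1/\alpha}.$$
A sequence, regular or not, is unstable if
$$\liminf_k\gamma_k\Lambda((1-\epsilon)T_k)>4^{2+1/\alpha}/\epsilon.$$
3. All positive multiples of a regular sequence are stable if and only if
$$\liminf_k\gamma_k\Lambda(CT_k)=0\qquad\text{for every }C>0.$$

Each instability occurs for a coercive objective on $\mathbb R$, without noise.

*Proof.* The stability statements follow from Theorems 1 and 2. For instability, we build a rising objective with a narrow notch at each iterate, so that each gradient step moves uphill. See Appendix B.3. ∎

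For example, if $\sigma$ is constant, the rates $\gamma/(k+1)$ are stable for all $\gamma>0$ exactly when $\liminf_{t\to\infty}t^{-1}\log L(t)=0$. Power laws give the following picture.

**Corollary 2.** Let $L(t)=L_0t^q$ and $\sigma(t)^2=At^\nu$, where $q,\nu\ge0$. Let $\gamma_k=\gamma(k+1)^{-a}$ with $1/(1+\alpha)<a\le1$, and put
$$\mu=\frac{q-\nu(1-\alpha)/2}{\alpha}.$$
If $q+\nu(1+\alpha)/2\le1$, the sequence is stable. Otherwise, the following holds.

| Noise growth | Stable | Unstable |
|---|---|---|
| $\nu<1$ | $a>\mu/(\mu+1-\nu)$ | $a<\mu/(\mu+1-\nu)$ |
| $\nu=1$ | $a=1$ and $\gamma A\mu<1$ | $a<1$, or $a=1$ and $\gamma A\mu>1$ |
| $\nu>1$ | never | always |

When $\nu<1$ and $a=\mu/(\mu+1-\nu)$, the sequence is stable for small $\gamma$ and unstable for large $\gamma$.

The proof is in Appendix B.4.

**Remark.** For an integer $q\ge2$ and a large constant $c$, consider
$$F(\theta)=c+\sqrt{1+\theta^2}+2\int_0^\theta\cos(x^{q+1})\,dx,$$
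with additive gradient noise of finite positive variance. This objective has local minima arbitrarily far out. It satisfies neither a global Hölder condition nor, for $\alpha=1$, the condition of Patel, Zhang and Tian (2022). By Corollaries 1 and 2, if $q/(q+1)<a\le1$, the iterates are bounded and the gradient vanishes with probability one, for every $\gamma$ and $\theta_0$.

## 5 Polynomial Growth without Coercivity

A noncoercive objective may have an unbounded Hölder constant on a single sublevel set. To cover this case, we replace Assumption 3 by bounds in terms of $\|\theta\|$.

**Assumption 5.** There are $C>0$, $r\ge0$ and $s\in[0,1)$, with $r+s(1+\alpha)\ge2$, such that for all $\theta,\varphi$,
$$\|\dot F(\theta)-\dot F(\varphi)\|\le C(1+\|\theta\|+\|\varphi\|)^r\|\theta-\varphi\|^\alpha,$$
$$\mathbb E\|\dot f(\theta,X)\|^{1+\alpha}\le C(1+\|\theta\|)^{s(1+\alpha)}.$$

The inequality between the exponents can always be met by increasing $r$.

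**Theorem 4.** Let $1/(1+\alpha)<a\le1$ and
$$a^*=\frac{r-s+\alpha s}{r-s+\alpha}<1.$$

1. Suppose Assumptions 1, 2 and 5 and Properties 1 and 4 hold, and $\lambda_k\asymp(k+1)^{-a}$ with $a>a^*$. Then, with probability one, $F_k$ has a finite limit, $\|\theta_k\|=O(\sqrt{T_k})$, and every accumulation point of the iterates is stationary.
2. If $a<a^*$ and $\gamma>0$, there is a noise-free problem satisfying Assumptions 1, 2 and 5, and a starting point, for which the rates $\gamma(k+1)^{-a}$ give $F_k\to\infty$.

*Proof.* A bound on $\|\theta_k\|$ controls the error in the descent inequality, and hence the accumulated squared gradients. These give a better bound on $\|\theta_k\|$. After finitely many rounds, the errors are summable. The converse follows from Theorem 3. See Appendix C. ∎

## 6 Conclusion

We have given conditions that remove the divergence alternative from the global analysis of SGD under local Hölder continuity and general noise. The admissible growth depends on the learning rates, and for standard rates it can far exceed the linear growth allowed by earlier results. For regular envelopes and rates, the conditions have matching converses.

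### Limitations

Stability is a property of a class of problems, and an individual problem in an unstable class may still behave well. We do not decide the case $\gamma A\mu=1$, or intermediate values of $\gamma$ at the critical exponent. The condition of Patel, Zhang and Tian (2022) is pointwise, so it covers some problems that our envelopes do not. Theorem 4 makes no claim about the gradient along subsequences that tend to infinity.

### Future Work

It would be useful to know whether (1) is necessary, up to constants, for irregular learning rates. Another open question is the sharp exponent in Theorem 4 when $r+s(1+\alpha)<2$.

## Appendix A. Technical Lemmas

Write $\xi_k=\dot f(\theta_k,X_{k+1})-\dot F(\theta_k)$. The first lemma is standard, and we apply it to vectors coordinatewise.

**Lemma 1.** Suppose Property 2 holds. Let $d_j$ be real and $\mathcal F_{j+1}$-measurable, with $\mathbb E[d_j|\mathcal F_j]=0$ and $\mathbb E[|d_j|^{1+\alpha}|\mathcal F_j]\le C\lambda_j^{1+\alpha}$. Then $\sum_jd_j$ converges almost surely, and
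$$\mathbb P\Big[\sup_{n\ge k}\Big|\sum_{j=k}^nd_j\Big|\ge1\,\Big|\,\mathcal F_k\Big]\le2CS_k.$$

*Proof.* For martingale differences, von Bahr and Esseen (1965) give $\mathbb E|\sum d_j|^{1+\alpha}\le2\sum\mathbb E|d_j|^{1+\alpha}$. Apply this conditionally on $\mathcal F_k$, and use Doob's convergence theorem and maximal inequality. ∎

The next lemma handles the dependence between a step and the Hölder constant along it. The idea of composing with $\int1/L$ appears, for twice differentiable potentials, in De Sa et al. (2022). The proof below needs no second derivative.

**Lemma 2.** Suppose Assumptions 1–3 hold. For all $\theta,h\in\mathbb R^p$, with $t=F(\theta)$,
$$\Psi(F(\theta+h))\le\Psi(t)+\frac{\dot F(\theta)'h}{L(t)\sigma(t)^{1+\alpha}}+2\Big(\frac{\|h\|}{\sigma(t)}\Big)^{1+\alpha},\tag{2}$$
$$U(F(\theta+h))\le U(t)+\frac{\|h\|}{\sigma(t)}.\tag{3}$$

*Proof.* Since $\sigma$ is nondecreasing, for a positive continuous $g$ and $\beta>0$ we have
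$$\int_t^{\tilde t}\frac{g}{\sigma^\beta}\le\frac1{\sigma(t)^\beta}\int_t^{\tilde t}g,\tag{4}$$
whether $\tilde t\ge t$ or $\tilde t<t$. The map $\theta\mapsto\int_1^{F(\theta)}1/\sigma$ is 1-Lipschitz, because $\|\dot F\|\le\sigma(F)$. So (4) with $g=1/\sigma$ and $\beta=1$ gives (3).

For (2), take $h\ne0$. On $[0,\|h\|]$, set
$$w(x)=F(\theta+xh/\|h\|),\qquad Q(x)=\dot w(x)/L(w(x)).$$
Suppose $w$ is monotone on $[x_1,x_2]$, and let $\bar t=\max\{w(x_1),w(x_2)\}$. Then
$$Q(x_2)-Q(x_1)\le\frac{\dot w(x_2)-\dot w(x_1)}{L(\bar t)}\le(x_2-x_1)^\alpha.\tag{5}$$
The first inequality uses $\dot w(x_1)\ge0$ if $w$ increases, and $\dot w(x_2)\le0$ if $w$ decreases. The second is Assumption 3.

If $\dot w$ has no zero in $[0,x]$, then (5) applies to that whole interval. Otherwise, apply (5) from $0$ to the first zero and from the last zero to $x$, noting that $Q$ vanishes at both zeros. In either case $Q(x)\le Q(0)+2x^\alpha$. Integrating gives
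$$\int_t^{F(\theta+h)}\frac1L\le\frac{\dot F(\theta)'h}{L(t)}+2\|h\|^{1+\alpha}.$$
Now use (4) with $g=1/L$ and $\beta=1+\alpha$. ∎

The last lemma localizes a familiar argument; compare Bertsekas and Tsitsiklis (2000).

**Lemma 3.** Suppose Assumptions 1–2 and Properties 1–3 hold. Let $K$ be a closed set, and let $K^\rho$ be its closed $\rho$-neighborhood for some $\rho>0$. Suppose that, for some $B>0$,

- $\mathbb E\|\dot f(\theta,X)\|^{1+\alpha}\le B^{1+\alpha}$ on $K^\rho$, and
- $\|\dot F(\theta)-\dot F(\varphi)\|\le B\|\theta-\varphi\|^\alpha$ for $\theta\in K$ and $\|\theta-\varphi\|\le\rho$.

Then $\dot F(\theta_k)\mathbf 1[\theta_k\in K]\to0$ almost surely on $\{\sum_k\lambda_k\|\dot F(\theta_k)\|^2<\infty\}$.

*Proof.* By Lemma 1, $\sum_jM_j\xi_j\mathbf 1[\theta_j\in K^\rho]$ converges almost surely. Fix such an outcome, and suppose that $\theta_k\in K$ and $\|\dot F(\theta_k)\|\ge2\epsilon$ for infinitely many $k$. Choose $\delta\in(0,\rho]$ with $B\delta^\alpha\le\epsilon$.

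For every large such $k$, all partial sums of the series starting at $k$ have norm at most $\delta/2$. Since $\lambda_j\to0$ and $T_j\to\infty$, there is also $l>k$ with
$$\delta/(4B)\le T_l-T_k\le\delta/(2B).$$
As $\|\dot F\|\le B$ on $K^\rho$, induction gives $\|\theta_j-\theta_k\|\le\delta$ for $k\le j\le l$. Hence $\sum_{j=k}^{l-1}\lambda_j\|\dot F(\theta_j)\|^2\ge\epsilon^2\delta/(4B)$. This happens for arbitrarily large $k$, so $\sum_j\lambda_j\|\dot F(\theta_j)\|^2=\infty$. ∎

## Appendix B. Analysis of Growth on Sublevel Sets

Put $\zeta_k=\|\dot f(\theta_k,X_{k+1})\|/\sigma(F_k)$. Then
$$\mathbb E[\zeta_k^{1+\alpha}|\mathcal F_k]\le1,\qquad \mathbb E\big[(\|\xi_k\|/\sigma(F_k))^{1+\alpha}\big|\mathcal F_k\big]\le4,$$
and $\|\theta_{k+1}-\theta_k\|\le\lambda_k\zeta_k\sigma(F_k)$. By (2),
$$\Psi(F_{k+1})\le\Psi(F_k)-\frac{\dot F(\theta_k)'M_k(\dot F(\theta_k)+\xi_k)}{L(F_k)\sigma(F_k)^{1+\alpha}}+2(\lambda_k\zeta_k)^{1+\alpha}.\tag{6}$$

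### B.1 The Capture Theorem

*Proof of Theorem 1.* Let $Y_k=\Psi(F_k)+2S_k\ge0$. Taking conditional expectations in (6) gives
$$\mathbb E[Y_{k+1}|\mathcal F_k]\le Y_k-\frac{\lambda_{\min}(M_k)\|\dot F(\theta_k)\|^2}{L(F_k)\sigma(F_k)^{1+\alpha}}.\tag{7}$$
So $Y_k$ converges almost surely to a finite limit whose mean is at most $Y_0$. The map $\Psi$ is an increasing homeomorphism from $[1,\infty]$ to $[0,\Psi(\infty)]$, which proves part 1. On $\mathcal D$, the limit of $Y_k$ is $\Psi(\infty)$, which proves part 2.

The subtracted terms in (7) have total expectation at most $Y_0$. On $\mathcal D^c$, their denominators are almost surely bounded. Hence $\sum_k\lambda_{\min}(M_k)\|\dot F(\theta_k)\|^2<\infty$ there, and Property 3 gives the limit inferior.

Under Property 4, the same sum with $\lambda_k$ is finite. For $t\in\mathbb N$, let $K=\{F\le t\}$ and $\rho=1/\sigma(t+1)$. Since $\|\dot F\|\le\sigma(t+1)$ wherever $F\le t+1$, we have $F\le t+1$ on $K^\rho$. Lemma 3 therefore applies with $B=\max\{L(t+1),\sigma(t+1)\}$. Almost every run in $\mathcal D^c$ stays in one of these sets $K$. ∎

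### B.2 The Test for Given Learning Rates

We first limit the speed at which the objective can grow.

**Lemma 4.** Under the hypotheses of Theorem 1, $\sup_k(U(F_k)-T_k)<\infty$ almost surely.

*Proof.* By (3) and $\mathbb E[\zeta_j|\mathcal F_j]\le1$,
$$U(F_k)\le U(F_0)+T_k+\sum_{j<k}\lambda_j\big(\zeta_j-\mathbb E[\zeta_j|\mathcal F_j]\big).$$
The series converges by Lemma 1. ∎

The bound in part 2 of Theorem 1 approaches one at high starting levels, so we need a sharper estimate.

**Lemma 5.** Suppose Assumptions 1–4 and Properties 1–2 hold, and let $v\ge1$. On $\{U(F_k)\le v-1\}$,
$$\mathbb P[\mathcal D|\mathcal F_k]\le8S_k+\frac{2S_k}{J(v)}.$$

*Proof.* The function $\tilde L=\max\{L,\Lambda(v)^\alpha\sigma^{1-\alpha}\}$ is also an envelope. Its associated integral is
$$\tilde\Psi(t)=\int_0^{U(t)}\frac{du}{\max\{\Lambda(u),\Lambda(v)\}^\alpha}.$$
Since $\Lambda$ is nondecreasing, on the stated event we have
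$$\tilde\Psi(\infty)-\tilde\Psi(F_k)\ge\Lambda(v)^{-\alpha}+J(v).\tag{8}$$
Define the martingale differences
$$d_j=-\frac{\Lambda(v)^\alpha\,\dot F(\theta_j)'M_j\xi_j}{\tilde L(F_j)\sigma(F_j)^{1+\alpha}}.$$
The denominator is at least $\Lambda(v)^\alpha\sigma(F_j)^2$, so $|d_j|\le\lambda_j\|\xi_j\|/\sigma(F_j)$. Thus Lemma 1 applies with $C=4$.

Sum (6) for the envelope $\tilde L$, and discard the nonpositive drift terms. For $n>k$,
$$\tilde\Psi(F_n)-\tilde\Psi(F_k)\le\Lambda(v)^{-\alpha}\sum_{j=k}^{n-1}d_j+2\sum_{j\ge k}(\lambda_j\zeta_j)^{1+\alpha}.$$
By (8), divergence forces at least one of
$$\sup_{n\ge k}\sum_{j=k}^{n}d_j\ge1,\qquad 2\sum_{j\ge k}(\lambda_j\zeta_j)^{1+\alpha}\ge J(v).$$
The first has conditional probability at most $8S_k$, by Lemma 1. The second has conditional probability at most $2S_k/J(v)$, by Markov's inequality. ∎

*Proof of Theorem 2.* For integers $c\ge1$, let
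$$\mathcal E_c=\{U(F_k)\le T_k+c-1\text{ for all }k\}.$$
By Lemma 4, their union has probability one. Apply Lemma 5 with $v=T_k+c$. By (1) and $S_k\to0$, we get $\liminf_k\mathbb P[\mathcal D|\mathcal F_k]<1$ almost surely on $\mathcal E_c$.

By Lévy's zero–one law, $\mathbb P[\mathcal D|\mathcal F_k]\to\mathbf 1[\mathcal D]$ almost surely. So $\mathbb P[\mathcal D\cap\mathcal E_c]=0$ for each $c$, and $\mathbb P[\mathcal D]=0$. The conclusions follow from Theorem 1. ∎

### B.3 Necessity of the Conditions

Prescribing the gradient at the iterates while the objective rises between them is the idea of Patel and Berahas (2024). We need a version that stays within given envelopes and almost attains the speed in Lemma 4. In this subsection, the hypotheses of Theorem 3 hold and $c_\alpha=4^{1/\alpha}$.

Given $\delta\in(0,1)$, $t_0\ge1$ and positive $\gamma_k$, define
$$\sigma_k=\sigma(t_k),\qquad t_{k+1}=t_k+(1-\delta)\gamma_k\sigma_k^2,$$
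and put $u_k=U(t_k)$ and $\rho_k=1+\sigma(1)^2\gamma_k$. Since $\sigma(t)^2/t$ is nonincreasing, $\sigma_{k+1}^2/\sigma_k^2\le t_{k+1}/t_k\le\rho_k$. Therefore
$$(1-\delta)\gamma_k/\rho_k\le u_{k+1}-u_k\le\gamma_k.\tag{9}$$

**Lemma 6.** Suppose $\sum_k\gamma_k=\infty$ and
$$\gamma_k\Lambda(u_k)\ge4c_\alpha\rho_k/\delta\qquad\text{for all }k.\tag{10}$$
Then there is a coercive $F$ on $\mathbb R$ such that $f=F$ satisfies Assumptions 1–3 with envelopes $(L,\sigma)$, and $F_k\to\infty$ from some starting point.

*Proof.* **Construction.** Set
$$w_k=\big(4\sigma_k/L(t_k)\big)^{1/\alpha}=c_\alpha\sigma_k/\Lambda(u_k).$$
By (10) and the monotonicity of $\Lambda$,
$$\max\{\sigma_kw_k,\ \sigma_{k+1}w_{k+1}\}\le\delta\gamma_k\sigma_k^2/4.\tag{11}$$
In particular, $w_k$ and $w_{k+1}$ are at most $\gamma_k\sigma_k/4$. Let $y_0=0$ and
$$y_{k+1}=y_k+\gamma_k\sigma_k+w_k-w_{k+1}.$$
The block $[y_k,y_{k+1}]$ has length at least $\max\{4w_k,\tfrac34\gamma_k\sigma_k\}$, so $y_k\to\infty$.

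On this block, let $\dot F$ be the piecewise linear function with the following values.

| Point | $y_k$ | $y_k+w_k$ | $y_k+3w_k$ | $y_{k+1}-w_k$ | $y_{k+1}$ |
|---|---|---|---|---|---|
| $\dot F$ | $0$ | $-\sigma_k$ | $\sigma_k$ | $\sigma_k$ | $0$ |

For $\theta\le0$, let $\dot F(\theta)=-\sigma_0\min\{1,|\theta|/w_0\}$. We treat this half-line as an extra block with the parameters of block $0$. Fix the additive constant by $F(2w_0)=t_0$.

**Heights.** The minimum of $F$ on block $k$ is $m_k=F(y_k+2w_k)$. Integration and (11) give
$$m_{k+1}-m_k=\gamma_k\sigma_k^2-2\sigma_kw_k-(\sigma_k+\sigma_{k+1})w_{k+1}\ge(1-\delta)\gamma_k\sigma_k^2.$$
Thus $F\ge t_k$ on block $k$, and $F\ge t_0$ on the half-line. Since $t_k\to\infty$, the function is coercive. Moreover, $|\dot F|\le\sigma_k\le\sigma(F)$ on block $k$.

**Hölder constants.** For $x,y$ in block $k$,
$$|\dot F(x)-\dot F(y)|\le\sigma_k\min\{2,|x-y|/w_k\}\le2\sigma_k(|x-y|/w_k)^\alpha=\tfrac12L(t_k)|x-y|^\alpha.$$
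If $y$ is in block $k$ and $x$ is in an earlier block, compare each point with the endpoint of its own block that lies between them. The gradient vanishes at these endpoints, so $|\dot F(x)-\dot F(y)|\le L(t_k)|x-y|^\alpha$. As $t_k\le F(y)$, Assumption 3 holds.

**Iterates.** Start at $\theta_0=w_0$. If $\theta_k=y_k+w_k$, then $\theta_{k+1}=\theta_k+\gamma_k\sigma_k=y_{k+1}+w_{k+1}$. Hence $F_k\ge t_k\to\infty$. ∎

*Proof of Theorem 3.* **Part 1.** Sufficiency is Theorem 1. Suppose $\Psi(\infty)=J(0)<\infty$, so that $\Lambda\to\infty$. Take $\delta=1/2$, and define the rates recursively by $\gamma_k=16c_\alpha/\Lambda(u_k)$. They are nonincreasing. Choose $t_0$ so large that $\rho_0\le2$. Then (10) holds.

If $t_k$ were bounded, its increments would be bounded away from zero, which is impossible. So $u_k\to\infty$, and (9) gives $\sum_k\gamma_k=\infty$. By (9) again, $\gamma_k\le4(u_{k+1}-u_k)$. Hence
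$$\gamma_{k+1}^{1+\alpha}\le\gamma_k\gamma_{k+1}^\alpha\le4(16c_\alpha)^\alpha\int_{u_k}^{u_{k+1}}\frac{du}{\Lambda(u)^\alpha}.$$
The right side is summable, so Properties 1–3 hold. By Lemma 6, the sequence is unstable.

**Part 2.** For a regular sequence, fixed $c$ and large $k$, integrating over $[T_k+c,(1+\epsilon)T_k]$ gives
$$\frac{J(T_k+c)}{S_k}\ge\frac{\epsilon-c/T_k}{C_0\,[\gamma_k\Lambda((1+\epsilon)T_k)]^\alpha}.$$
So the first condition implies (1).

Now assume the second condition. Since $\gamma_k\to0$, it forces $\Lambda\to\infty$. Take $\delta=\epsilon/2$, and choose $k_1$ such that, for $k\ge k_1$,
$$\gamma_k\Lambda((1-\epsilon)T_k)\ge\frac{16c_\alpha}\epsilon,\qquad \rho_k\le\min\Big\{2,\frac{1-\delta}{1-\epsilon}\Big\}.$$
This choice does not depend on $t_0$. Choose $t_0$ so large that $u_0\ge T_{k_1}$ and $\gamma_k\Lambda(u_0)\ge4c_\alpha\rho_k/\delta$ for $k<k_1$. By (9), $u_k\ge(1-\epsilon)T_k$ for all $k$. Thus (10) holds, and Lemma 6 applies.

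**Part 3.** Multiplying the rates by $\beta>0$ multiplies $T_k$ by $\beta$ and preserves $C_0$. If the stated condition holds, the first half of part 2 applies to every multiple.

If it fails for some $C$, then for $\beta\ge2C$,
$$\liminf_k\beta\gamma_k\Lambda(\beta T_k/2)\ge\beta\liminf_k\gamma_k\Lambda(CT_k).$$
The right side tends to infinity with $\beta$. For large $\beta$, the second half of part 2 applies with $\epsilon=1/2$. ∎

### B.4 Power Laws

*Proof of Corollary 2.* We have $\Psi(\infty)=\infty$ exactly when $q+\nu(1+\alpha)/2\le1$, and Theorem 1 covers that case. Assume the opposite inequality, which is equivalent to $\alpha\mu+\nu>1$. If $\nu\le1$, then $\mu>0$ and the hypotheses of Theorem 3 hold.

For $\nu<1$, we have $\Lambda(u)\sim cu^{\mu/(1-\nu)}$ with $c>0$. If $a<1$, then
$$\gamma_k\Lambda((1\pm\epsilon)T_k)\sim c_\pm\,\gamma^{1+\mu/(1-\nu)}\,k^{-a+(1-a)\mu/(1-\nu)},$$
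with $c_\pm>0$ independent of $\gamma$. If $a=1$, this quantity tends to zero. Part 2 of Theorem 3 gives the first row and the statement at equality.

For $\nu=1$, we have $\Lambda(u)=ce^{A\mu u}$. The same quantity tends to infinity if $a<1$, and has order $k^{-1+(1\pm\epsilon)\gamma A\mu}$ if $a=1$. Taking $\epsilon$ small gives the second row.

For $\nu>1$, we use the overshooting familiar from Euler schemes (Hutzenthaler, Jentzen and Kloeden, 2011). Define $\beta$ by $1/\beta=\max\{1/2,(1-q)/(1+\alpha)\}$. Then
$$1+\alpha\le\beta\le2,\qquad \frac{\beta-1-\alpha}{\beta}\le q,\qquad \frac{\beta\nu}2>1.$$
Let $F(\theta)=1+c|\theta|^\beta$ on $\mathbb R$. On $\{F\le t\}$, the $\alpha$-Hölder constant of $\dot F$ is $O(c^{(1+\alpha)/\beta}t^q)$, and $|\dot F|=O(c^{1/\beta}t^{1/2})$. For small $c$, these are at most $L(t)$ and $\sigma(t)/4$.

Let $X$ be a uniform random sign, and take $\dot f=\dot F+X\sigma(F)/2$. Then $\sigma(F)/4\le|\dot f|\le\sigma(F)$. So Assumptions 1–3 hold and, for some $c_1>0$,
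$$|\theta_{k+1}|\ge c_1\gamma_k|\theta_k|^{\beta\nu/2}-|\theta_k|.$$
Choose $|\theta_0|$ so large that $c_1\gamma_k(2^k|\theta_0|)^{\beta\nu/2-1}\ge3$ for all $k$. By induction, $|\theta_k|\ge2^k|\theta_0|$ on every run. ∎

## Appendix C. Analysis of the Polynomial Growth Case

*Proof of Theorem 4.* **Part 1.** The hypotheses imply Properties 2–3. Put
$$R_k=1+\|\theta_k\|,\qquad \tau_k=1+T_k,\qquad n=r+s(1+\alpha)\ge2.$$
There is a number $b$ such that
$$\lambda_k=O(\tau_k^{-b}),\qquad \alpha b>2+\frac{n-2}{1-s}.\tag{12}$$
For $a<1$, take $b=a/(1-a)$; the inequality is then equivalent to $a>a^*$. For $a=1$, any large $b$ works. Comparison with an integral gives $\sum_k\lambda_k\tau_k^{-x}<\infty$ for every $x>1$.

**A first bound.** In this proof, let $\zeta_k=\|\dot f(\theta_k,X_{k+1})\|/R_k^s$. Its conditional moments of order $1+\alpha$ are uniformly bounded. By concavity, $R_{k+1}^{1-s}\le R_k^{1-s}+\lambda_k\zeta_k$. As in Lemma 4, it follows that
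$$R_k=O(\tau_k^{1/(1-s)})\quad\text{almost surely}.\tag{13}$$
Also, $\sum_k(\lambda_k\zeta_k)^{1+\alpha}<\infty$ almost surely. So $\|\theta_{k+1}-\theta_k\|\le R_k$ for all large $k$.

**A descent inequality.** There is a constant $C_1$ such that, with $R=1+\|\theta\|$,
$$F(\theta+h)\mathbf 1[\|h\|\le R]\le F(\theta)+\dot F(\theta)'h+C_1R^r\|h\|^{1+\alpha}.\tag{14}$$
For $\|h\|\le R$, this follows by integrating the Hölder bound along the segment. For $\|h\|>R$, the right side is nonnegative once $C_1$ is large, because $\|\dot F(\theta)\|=O(R^{r+\alpha})$. This treatment of long steps adapts a device of Patel and Zhang (2021).

**Improving the bound.** Suppose $R_k=O(\tau_k^\omega)$ almost surely, where $1/2\le\omega\le1/(1-s)$. Take any $\beta\ge0$ with $\beta>1+n\omega-\alpha b$.

Fix $m$. For $k\ge m$, let $I_k$ indicate that $\|\theta_{j+1}-\theta_j\|\le R_j$ for all $m\le j<k$, and set $V_k=F_kI_k\tau_k^{-\beta}$. By (14) and Property 4, there are $c_2,C_2>0$ with
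$$\mathbb E[V_{k+1}|\mathcal F_k]\le V_k-c_2\lambda_k\|\dot F(\theta_k)\|^2I_k\tau_k^{-\beta}+C_2\lambda_k^{1+\alpha}R_k^n\tau_k^{-\beta}.$$
The last term is $O(\lambda_k\tau_k^{n\omega-\alpha b-\beta})$, so it is almost surely summable.

We use the theorem of Robbins and Siegmund (1971) in the following form. If nonnegative adapted sequences satisfy $\mathbb E[V_{k+1}|\mathcal F_k]\le V_k-P_k+Q_k$ and $\sum Q_k<\infty$ almost surely, then $V_k$ has a finite limit and $\sum P_k<\infty$ almost surely. Almost every run has an $m$ for which all $I_k$ equal one. Hence, almost surely,
$$F_k\tau_k^{-\beta}\text{ has a finite limit},\qquad \sum_k\lambda_k\|\dot F(\theta_k)\|^2\tau_k^{-\beta}<\infty.\tag{15}$$

By Cauchy–Schwarz, $\sum_{j<k}\|M_j\dot F(\theta_j)\|=O(\tau_k^{(1+\beta)/2})$. For the noise, apply Lemma 1 to $M_j\xi_j\tau_j^{-s\omega}\mathbf 1[R_j\le N\tau_j^\omega]$ for each $N\in\mathbb N$. This shows that $\sum_jM_j\xi_j\tau_j^{-s\omega}$ converges almost surely. Summation by parts then gives $\sum_{j<k}M_j\xi_j=O(\tau_k^{s\omega})$. We may therefore replace $\omega$ by
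$$\max\{(1+\beta)/2,\ s\omega\}.$$

**Iteration.** By (12), we can choose $\eta\in(0,(1-s)/2]$ with $2\eta<\alpha b-2-(n-2)/(1-s)$. Since $n\ge2$,
$$1+n\omega-\alpha b=2\omega-1+[2+(n-2)\omega-\alpha b]<2\omega-1-2\eta.$$
So $\beta=\max\{0,2\omega-1-2\eta\}$ is allowed. As $s\omega\le\omega-\eta$, the exponent improves to $\max\{1/2,\omega-\eta\}$.

Starting from (13), we reach $\omega=1/2$ in finitely many rounds. Then (15) holds with $\beta=0$. Lemma 3, applied to closed balls of integer radius, shows that every accumulation point is stationary.

**Part 2.** Take $\sigma(t)=t^{s/(1+s)}$ and $L(t)=t^{r/(1+s)}$. Since $r-s(1-\alpha)=n-2s>0$, these envelopes satisfy the hypotheses of Theorem 3. Moreover, as $u\to\infty$,
$$\Lambda(u)\asymp u^{b^*},\qquad b^*=\frac{r-s(1-\alpha)}{\alpha(1-s)}=\frac{a^*}{1-a^*}.$$
For $a<a^*$, we get $\gamma_k\Lambda(T_k/2)\to\infty$. Theorem 3 supplies a noise-free problem with $F_k\to\infty$.

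For this problem, $|\dot F|\le F^{s/(1+s)}$, so $F^{1/(1+s)}$ is Lipschitz. Hence $F(\theta)=O((1+|\theta|)^{1+s})$. Substituting this into the envelopes gives Assumption 5. ∎

## Appendix D. Two Examples with Bounded Iterates

These examples justify the remark in Section 3. Both are noise-free, and both objectives are smooth and constant outside a compact set.

**The norm need not converge.** Absil, Mahony and Andrews (2005) give such a function on $\mathbb R^2$ with a gradient flow trajectory $x(t)$ whose limit set is a circle. Translate it so that the circle is not centered at the origin.

On a sufficiently fine partition of $[n,n+1]$, each increment has the form $x(t+h)-x(t)=-h(g+e)$, where $g=\dot F(x(t))\ne0$ and $\|e\|\le\|g\|/2$. A multiple of a reflection gives a symmetric matrix $E$ with $Eg=e$ and $\|E\|\le1/2$. With $M=h(I+E)$, the iterates lie exactly on the trajectory.

If the partitions become fine quickly enough, Properties 1–4 hold. The iterates accumulate on the whole circle, so their norm does not converge.

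**Property 4 cannot simply be dropped.** Let $F(x,y)$ equal $xy$ plus a constant on $[-2,2]^2$, and let $z_n=(2^{-n},2^{-n})$. The curve
$$t\mapsto2^{-2n-t}\big(4^{n\sin\pi t},\,4^{-n\sin\pi t}\big),\qquad t\in[0,1],$$
joins $z_{2n}$ to $z_{2n+1}$. Along it, $F$ has a strictly negative derivative. At $t=1/2$, we have $\|\dot F\|\ge2^{-1/2}$.

Divide $[0,1]$ into $N$ equal pieces, with $N$ large and even. For each piece, let $-d$ be the increment of the curve and $g$ the gradient at its start. Then $g'd>0$, and
$$M=\frac{dd'}{g'd}+\|d\|\Big(I-\frac{gg'}{\|g\|^2}\Big)$$
is positive definite with $Mg=d$. For fixed $n$, its largest eigenvalue is $O(1/N)$.

Next, move from $z_{2n+1}$ to $z_{2n+2}$ by $N$ scalar steps of size $1-2^{-1/N}$. These rates sum to at least $1/2$. If $N$ grows quickly enough with $n$, Properties 1–3 hold. The iterates are bounded, but the gradient does not tend to zero.
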